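\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sw}{\mathsf{S}}
\newcommand{\CH}{C_{\sf Holevo}}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{On a 3-dB loss threshold for attaining the Holevo capacity with a symbol-by-symbol receiver employing non-classical control signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optical receivers built from passive linear optics, photon counters and feedback, whose local control signal may be in any quantum state, but is attenuated by a transmissivity $\eta$ in every mode. All other components are ideal. We show that the power of these receivers changes abruptly at $\eta=1/2$. For $\eta>1/2$, they can reproduce to any accuracy the statistics of any quantum measurement on a finite set of coherent-state codewords. This holds even if each symbol must be detected before the next one arrives, and the only non-classical resource is a supply of single photons or of weakly squeezed light. They therefore approach the minimum error probability of every finite coherent-state ensemble, and attain the Holevo capacity of the pure-loss channel. For $\eta\le 1/2$ we prove two converses, both valid for control states of any size, energy and entanglement. First, no such receiver approaches the minimum error probability of equiprobable $M$-ary phase-shift keying, for any $M\ge3$ and any nonzero amplitude. Second, receivers that detect the signal completely in successive groups of a fixed number of modes have a capacity strictly below the Holevo limit at every positive mean photon number. Without this last restriction, the capacity for $\eta\le1/2$ is left open.
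\end{abstract}

\maketitle

Consider a laser pulse in the coherent state $\ket{x}$, where $x\in\mathbb{C}$ and $|x|^2$ is the mean photon number. A Kennedy-Dolinar receiver adds a local control field $l$ to this pulse and counts photons, so that it observes a Poisson variable of mean $|x+l|^2$. Dolinar showed that if $l$ is adapted to the earlier counts, this receiver discriminates any two coherent states with the smallest error probability that quantum mechanics permits~\cite{Dol73}, which we call the Yuen-Kennedy-Lax (YKL) limit~\cite{YKL75}. For coded transmission over a pure-loss channel with $\E$ received photons per mode, the corresponding benchmark is the Holevo capacity
\be\label{eq:holevo}
\CH(\E)=(1+\E)\log(1+\E)-\E\log\E
\ee
nats per mode. No receiver exceeds it, and coherent-state codes achieve it when decoded by a suitable joint measurement~\cite{Gio04}.

Chung, Guha and Zheng~\cite{CGZ17} asked how much of~\eqref{eq:holevo} feedback can deliver. They found that with a coherent control field updated from symbol to symbol, the photon efficiency as $\E\to0$ is $\log\frac1\E-\log\log\frac1\E+O(1)$ nats per photon, as for direct detection, and they conjectured the same for arbitrary adaptive passive optics. Rosati {\em et al.}~\cite{RMG17} showed that adaptive interferometers followed by destructive single-mode measurements do no better than single-mode measurements alone, provided that no ancilla interacts with several signal modes. Gaussian receivers do not improve on homodyne and heterodyne detection~\cite{TG14}. For three coherent states, coherent feedback has been shown numerically to miss the YKL limit in a range of energies~\cite{NKU18}, and it misses the accessible information of weak ternary phase-shift keying~\cite{WL26}.

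As a way past these obstacles, Ref.~\cite{CGZ17} proposed to make the control signal non-classical, by squeezing it or by entangling it across the codeword. With perfect devices one expects this to work, since single photons, linear optics and feedback suffice for quantum computation~\cite{KLM01}, and a quantum computer can measure coherent states optimally~\cite{SGD13}. Loss, however, now plays a new role. An attenuated coherent state is still a coherent state, so with coherent control an inefficient detector merely rescales $\E$. An attenuated non-classical state is mixed, and linear optics cannot restore its efficiency~\cite{BL10}.

In this paper we ask how much loss the proposal can tolerate. The value $1/2$ is a natural guess. Encoded photonic qubits can withstand losses approaching one half~\cite{VBR06,Gong10}, and no-cloning forbids more~\cite{BDS97}. But neither fact settles the question. A received pulse is not an encoded qubit, and teleporting it into a code in the usual way fails whenever the ancilla photon is lost. In the other direction, the signal does not pass through the loss at all, and the output of a receiver is classical, so there is nothing paradoxical in the environment learning it too.

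We show that the threshold is nevertheless exactly $1/2$, in the two settings studied in~\cite{CGZ17}. In Section~\ref{sec:model} we construct a front end that transfers a coherent state almost perfectly into qubits, however lossy its control light is, and deduce that every measurement can be simulated above the threshold. In Section~\ref{sec:Mary} we show that at or below the threshold, no receiver in our model approaches the YKL limit for phase-shift keying with three or more phases. In Section~\ref{sec:coded} we prove that receivers which detect the signal a fixed number of modes at a time attain the Holevo capacity if and only if they are above the threshold. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

\section{Receivers with Lossy Control Signals}\label{sec:model}

The received signal is an $N$-mode coherent state $\ket{x}$, $x\in\mathbb{C}^N$, with the channel loss absorbed into $x$. Its modes are initially {\em waiting}. An {\em $\eta$-receiver}, $0<\eta\le1$, starts with finitely many {\em stored} control modes. They are prepared in an arbitrary joint state, independent of $x$, and each then passes through a pure-loss channel of transmissivity $\eta$. Vacuum and coherent ancillas are special cases. The receiver performs a bounded number of the following operations, each chosen according to the record $y$ of earlier counts:
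\begin{enumerate}
\item apply a passive linear-optical unitary to the waiting modes;
\item admit a waiting mode, which becomes a stored mode;
\item apply a passive linear-optical unitary and coherent displacements to the stored modes;
\item count the photons in a stored mode, which destroys that mode.
\end{enumerate}
Its final output is a function of the record. The number of modes and operations can be as large as we like. Our converses are uniform in these numbers, so they also hold for limits such as continuous feedback and homodyne detection.

Let $T_y$ be the matrix of transmission amplitudes from the signal to the stored modes, so that the signal contributes $T_yx$ to their fields. Initially $T_y=0$. Admitting a mode appends a row, a unitary on the stored modes multiplies $T_y$ from the left, a displacement leaves it unchanged, and a count deletes a row. We call a receiver {\em $b$-sequential} if it works in rounds, admits $b$ modes in each round, and has $T_y=0$ at the end of each round. It may continue to process its control light after the last round. The symbol-by-symbol receivers of~\cite{CGZ17} are $1$-sequential. Note that the control light of a sequential receiver may be entangled across all rounds, and can then serve as a quantum memory of unlimited size.

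The parameter $\eta$ also accounts for detector inefficiency. A loss that is equal on all modes commutes with passive unitaries, and commutes with displacements if their amplitudes are rescaled. We can therefore move a common detector loss back to the inputs, one operation at a time. A receiver with source efficiency $\eta_s$ and detector efficiency $\eta_d$ is thus an $\eta$-receiver with
\be\label{eq:eta}
\eta=\eta_s\eta_d,
\ee
acting on the signal $\sqrt{\eta_d}\,x$.

We now describe a front end for one symbol $\ket{x}$. Split the symbol into $m$ slots of amplitude $x/\sqrt m$. For each slot, prepare a control mode $C$ and a qubit $B$ in the state
\be\label{eq:pair}
\sqrt{1-p}\,\ket{0}_C\ket{1}_B+\sqrt p\,\ket{1}_C\ket{0}_B,\qquad p=\frac{k}{\eta m},
\ee
where $1\ll k\ll m$. For the moment we treat $B$ as an ideal qubit. After $C$ has suffered the loss, mix it with the slot on a 50-50 beamsplitter and count both outputs. If exactly one photon is found, {\em mark} the slot $+$ or $-$ according to the port. Let $c$ be the pattern of marks, and let $\rho_{c,x}$ be the conditional state of the $m$ qubits.

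\begin{lemma}\label{lem:capture}
For every $\eta>0$, every finite ${\cal X}\subset\mathbb{C}$ and every $\epsilon>0$, there are $k$, $m$ and quantum channels ${\cal D}_c$ from the qubits to one mode such that
\be
\Ex_c\bra{x}{\cal D}_c(\rho_{c,x})\ket{x}\ge1-\epsilon\quad\text{for all }x\in{\cal X}.
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:capture}.
\end{proof}

A single count does not reveal whether the photon came from the signal or from the control, so it leaves the qubit close to a state proportional to $\sqrt k\ket0\pm x\ket1$. There are about $k$ marked qubits, and together they hold $\ket{x}$. Many control photons are lost, but since $p$ is small they almost never share a slot with a count, and so they disturb only qubits that we discard.

Each slot is a quantum scissors~\cite{PPB98}. Arrays of scissors have been proposed for amplification~\cite{RL09} and teleportation~\cite{AR13}, and weak excitation is a familiar way to make a herald insensitive to loss~\cite{DLCZ01}. What matters here is that we do not post-select. Almost every slot fails, every pattern $c$ is accepted, and the gain of the successful slots makes up for the others.

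Of course, the qubits must themselves be made of lossy light, and the measurement we want to make on them depends on $c$, which is not known when they are prepared. This is the only place where we need $\eta>1/2$.

\begin{lemma}\label{lem:readout}
Let $\eta>1/2$ and $\epsilon>0$, and let $\{\Lambda^c\}$ be a finite family of finite-outcome measurements on a finite set of qubits. There is an isometric encoding of the qubits into modes holding at most one photon each, independent of $c$, with the following property. After these modes suffer the loss $\eta$, any chosen $\Lambda^c$ can be simulated by adaptive passive optics and photon counting, within $\epsilon$ in total variation for every input state.
\end{lemma}
\begin{proof}
Appendix~\ref{app:readout}.
\end{proof}

\begin{lemma}\label{lem:source}
Let $\eta>0$, and let $\psi$ be a pure state of finitely many modes with at most one photon per mode. An $\eta$-receiver whose control modes are independent single photons and vacua can prepare the image of $\psi$ under the loss $\eta$, to any accuracy in trace norm. The same is true with sufficiently weakly squeezed vacua in place of the single photons.
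\end{lemma}
\begin{proof}
Appendix~\ref{app:source}.
\end{proof}

These two lemmas are in the spirit of~\cite{VBR06,Gong10}, and their proofs assemble known tools: delayed choice of gate corrections~\cite{Fow12}, parity codes~\cite{RHG05}, polarization of the erasure channel~\cite{Ari09}, and entanglement by photon subtraction~\cite{Kar19}. Together with Lemma~\ref{lem:capture} they give the following.

\begin{theorem}\label{thm:sim}
Let $\eta>1/2$ and $\epsilon>0$, let ${\cal X}\subset\mathbb{C}^N$ be finite, and let $\{\Lambda_j\}$ be any finite-outcome measurement on $N$ modes. There is a $1$-sequential $\eta$-receiver whose output distribution is within $\epsilon$ of $\{\bra{x}\Lambda_j\ket{x}\}$ in total variation for every $x\in{\cal X}$. It admits the symbols in their order of arrival without mixing them, and its non-classical control modes can be independent single photons or weakly squeezed vacua.
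\end{theorem}
\begin{proof}
Appendix~\ref{app:sim}.
\end{proof}

This is a statement of principle. We have made no attempt to economize on control modes, and the construction uses a very large number of them.

\section{$M$-ary Hypothesis Testing}\label{sec:Mary}

When $\eta\le1/2$, the environment holds at least as much of the control light as the receiver. Both of our converses follow the environment's share as it imitates the receiver.

\begin{lemma}\label{lem:twin}
Let $\eta\le1/2$. Without changing the operation of an $\eta$-receiver, one can give each stored mode $r_i$ a twin $r_i'$, which is processed by operations depending only on the record, so that the following holds. For every coherent input $x$ and every record $y$, the difference modes $(r_i-r_i')/\sqrt2$ are in the pure coherent state $\ket{T_yx/\sqrt2}$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:twin}.
\end{proof}

The unitary $\Sw$ that swaps every stored mode with its twin is the photon-number parity of the difference modes. Lemma~\ref{lem:twin} therefore determines its action completely, whatever the control state may be. In particular, the joint state is invariant under $\Sw$ whenever $T_yx=0$.

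Suppose now that the signal is a single mode with photon-number operator $\hat n$. Interrupt the receiver when a fraction $s$ of the signal has been detected, and let the receiver and its twin finish the protocol separately. If the receiver implements a projective measurement, the joint distribution of their two outputs can be computed from the projectors alone. The requirement that it be a probability distribution is a strong constraint.

\begin{lemma}\label{lem:pos}
Let $\mu_1,\dots,\mu_M$ be orthonormal states of one mode whose span contains the vacuum, and let $P_j=\proj{\mu_j}$. Suppose that an $\eta$-receiver with $\eta\le1/2$ outputs $j$ with probability at least $1-\epsilon$ on input $\mu_j$, for every $j$. Then for all $j,k$ and all $s\in(0,1)$, the complex number
\be\label{eq:pos}
\bra0P_j\,s^{\hat n}P_k\ket0
\ee
lies within $2\sqrt{M\epsilon}$ of the half-line $[0,\infty)$.
\end{lemma}
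\begin{proof}
Appendix~\ref{app:pos}.
\end{proof}

The lemma applies to the optimal measurement of any single-mode constellation, once we displace one of its points to the origin. For $M=2$, the off-diagonal value of~\eqref{eq:pos} equals $\bra0P_1(1-s^{\hat n})P_1\ket0$, which is nonnegative, as Dolinar's result requires. For $M\ge3$ it need not even be real.

\begin{theorem}\label{thm:YKL}
(a) If $\eta>1/2$, then $\eta$-receivers come arbitrarily close to the YKL limit of every finite ensemble of coherent states, in any number of modes.

(b) For every $M\ge3$ and $\alpha>0$ there is $\delta>0$ such that every $\eta$-receiver with $\eta\le1/2$ discriminates the equiprobable states $\ket{\alpha e^{2\pi il/M}}$, $0\le l<M$, with an error probability at least $\delta$ above the YKL limit.
\end{theorem}
\begin{proof}
Appendix~\ref{app:YKL}.
\end{proof}

Part (b) covers every receiver of Section~\ref{sec:model}, including those that measure the pulse in arbitrarily small portions. It extends the conclusion of~\cite{NKU18} to all amplitudes and all $M\ge3$, and from coherent control to any control state that has suffered at least 3~dB of loss.

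\section{Coded Transmissions and Capacity Results}\label{sec:coded}

A code of length $N$ and rate $R$ assigns a coherent state $\ket{x(w)}$, $x(w)\in\mathbb{C}^N$, to each of $\lceil e^{NR}\rceil$ equiprobable messages, subject to $\Ex\|x(W)\|^2\le N\E$. Let $C_{\eta,b}(\E)$ be the supremum of the rates at which the error probability can be made to vanish with $b$-sequential $\eta$-receivers, as $N\to\infty$ through multiples of $b$. The receiver and its control state may depend on the code in any way. Our main result is the following.

\begin{theorem}\label{thm:cap}
For every $\E>0$ and $b\ge1$ there is $\delta(\E,b)>0$ such that
\be
\begin{aligned}
C_{\eta,b}(\E)&=\CH(\E)&&\text{if }\eta>1/2,\\
C_{\eta,b}(\E)&\le\CH(\E)-\delta(\E,b)&&\text{if }\eta\le1/2.
\end{aligned}
\ee
\end{theorem}
\begin{proof}
Appendix~\ref{app:cap}.
\end{proof}

The capacity thus does not degrade gradually as the control light deteriorates. It is unaffected by any loss below 3~dB, and drops discontinuously at 3~dB. By~\eqref{eq:eta}, sequential receivers with imperfect sources and detectors attain $\CH(\eta_d\E)$, which is the most that the detector loss allows, if and only if $\eta_s\eta_d>1/2$. Above the threshold, the $\log\log\frac1\E$ penalty of~\cite{CGZ17} disappears, although no two signal symbols ever interfere with each other.

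The converse cannot be obtained by reducing to a single-symbol measurement as in~\cite{CGZ17,RMG17}, because the receiver carries quantum information from one round to the next. We argue instead that near capacity, a typical round must have two properties. The new symbol must be almost thermal and almost independent of everything the receiver and its twin hold. The round must also destroy almost no information, so that the symbol can be rebuilt from the receiver's memory afterwards. But then it can be rebuilt from the twin as well, and an unknown coherent state has been cloned. The last step uses a limiting argument, and we do not obtain a numerical value for $\delta(\E,b)$.

For $\eta>1/2$, dropping the sequential restriction changes nothing, since~\eqref{eq:holevo} bounds all receivers. For $\eta\le1/2$ our capacity converse does use the restriction, through the condition $T_y=0$. Theorem~\ref{thm:YKL}(b) does not need it, which suggests the following extension of the conjecture of~\cite{CGZ17}. We have not proved it.

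\begin{conjecture}
For $\eta\le1/2$, the photon efficiency achievable with arbitrary $\eta$-receivers is at most $\log\frac1\E-\log\log\frac1\E+O(1)$ as $\E\to0$.
\end{conjecture}

\section{Conclusion}\label{sec:conclusion}

We examined feedback receivers whose control signal is non-classical and uniformly attenuated, and whose other components are ideal. If more than half of the control light survives, weak squeezing or single photons are enough to approach the YKL limit and to attain the Holevo capacity, with each symbol detected as it arrives. If at most half survives, no control state brings the receiver arbitrarily close to the YKL limit of phase-shift keying with three or more phases, and none lets a sequential receiver attain the Holevo capacity. It remains to determine the size of the capacity gap, whether it persists for non-sequential receivers, and how few control photons give a useful gain above the threshold.

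\appendix

\section{Proof of Lemma~\ref{lem:capture}}\label{app:capture}

Let $L$ be the mode that carries the lost control light. After the loss, the state~\eqref{eq:pair} of $CLB$ is
\be
\sqrt{1-p}\,\ket{001}+\sqrt{p\eta}\,\ket{100}+\sqrt{p(1-\eta)}\,\ket{010}.
\ee
A single count at port $\pm$ projects $C$ and the slot onto $(\ket{10}\pm\ket{01})/\sqrt2$. Since $p\eta=k/m$, it leaves $BL$ in the unnormalized state
\be
\begin{split}
\frac{e^{-|x|^2/2m}}{\sqrt{2m}}\Big[&\big(\sqrt k\,\ket0_B\pm x\sqrt{1-p}\,\ket1_B\big)\ket0_L\\
&\pm x\sqrt{p(1-\eta)}\,\ket0_B\ket1_L\Big].
\end{split}
\ee
The slots are independent, because the input is coherent. Fix $k$ and let $m\to\infty$, so that $p\to0$. Each slot is marked with probability $(k+|x|^2+o(1))/m$. Hence the number $J$ of marked slots converges in distribution to a Poisson variable of mean $k+|x|^2$. Given $c$, the marked qubits are in a product state, and each factor converges to $(\sqrt k\ket0\pm x\ket1)/\sqrt{k+|x|^2}$.

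Let ${\cal D}_c$ discard the unmarked qubits, apply the Pauli operator $Z$ to those marked $-$, and map the symmetric state of the $J$ qubits with $n$ ones to the number state $\ket n$. On the complement of the symmetric subspace it may act arbitrarily. In the limit $m\to\infty$, the output for a given $J$ is the unit vector with amplitudes
\be
\Big(1+\frac{|x|^2}{k}\Big)^{-J/2}\binom Jn^{1/2}\Big(\frac{x}{\sqrt k}\Big)^n .
\ee
Now let $k\to\infty$. Then $J/k\to1$ in probability, and whenever $J/k\to1$ these amplitudes tend to $e^{-|x|^2/2}x^n/\sqrt{n!}$. Unit vectors that converge coordinatewise to a unit vector converge in norm. So the average fidelity with $\ket x$ tends to $1$. Since ${\cal X}$ is finite, we can choose first $k$ and then $m$ to serve all $x\in{\cal X}$.

\section{Proof of Lemma~\ref{lem:readout}}\label{app:readout}

We first reduce the problem to single-qubit measurements of the Pauli operators $X$ and $Z$, and then protect these against loss.

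By Naimark's theorem there is one unitary, acting on the given qubits, a register in the basis state $\ket c$, and work qubits in $\ket0$, such that measuring its output in the computational basis and relabeling the result implements $\Lambda^c$ for every $c$. Clifford gates and $G=\mathrm{diag}(1,e^{i\pi/4})$ approximate any unitary, up to a phase, to any accuracy~\cite{Boy00}. Fix a circuit of these gates that implements every $\Lambda^c$ within $\epsilon/2$.

Define an isometry by running this circuit with the register set to $\ket0$ instead of $\ket c$. After each gate $G$, copy the qubit it acted on to a fresh qubit, $\ket v\mapsto\ket v\ket v$ for $v=0,1$. No later gate touches the copies, so measuring them afterwards, in the order of their creation, is the same as measuring them during the circuit. Measuring a copy in the $X$ basis with outcome $o\in\{0,1\}$ applies $Z^o$ to the original qubit. Measuring it in the $Y$ basis applies $Z^oG^{-2}$.

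Once $c$ is given, we choose these bases so that at every stage the actual state is $P$ times the state of the intended computation, up to a phase, where $P$ is a known Pauli operator. Initially $P=X^c$ on the register. A Clifford gate conjugates $P$ to another Pauli operator. At a gate $G$ there are two cases. If $P$ commutes with $Z$ on that qubit, we measure the copy in $X$, and $Z^oGP=(Z^oP)G$. Otherwise we measure it in $Y$, and $Z^oG^{-1}P$ is proportional to $(Z^oP)G$. At the end we measure the circuit's qubits in $Z$ and undo the bit flips of $P$. Finally, we include in the isometry a fixed rotation of each copy that turns the pair of bases $X,Y$ into $X,Z$. Every $\Lambda^c$ is now simulated within $\epsilon/2$ by adaptive $X$ and $Z$ measurements on a fixed number $q$ of qubits.

A single photon in two modes is a qubit on which the loss acts as an erasure. A beamsplitter and two counters measure either $X$ or $Z$ on it, and succeed with probability $\eta$. For a code built from such photons, let $u$ be the probability that a measurement of the logical $X$ succeeds, and $v$ the probability that a measurement of the logical $Z$ fails. Success depends only on which photons survive. A bare photon has $(u,v)=(\eta,1-\eta)$.

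Combine two copies of a code by $\ket0\mapsto\ket{00}$, $\ket1\mapsto\ket{11}$. Then $Z$ can be read from either copy, while $X$ is the product of the two $X$ outcomes. So $u$ and $v$ are both transformed by $t\mapsto t^2$. If we use $\ket\pm\mapsto\ket{\pm\pm}$ instead, both are transformed by $t\mapsto1-(1-t)^2$. A successful measurement identifies the two logical eigenstates without error. Its effects on the logical qubit are therefore multiples of the eigenprojectors, and it acts on all other qubits exactly as the ideal measurement does.

Concatenate repeatedly, choosing between the two constructions by a fair coin. Then $u_n$ and $v_n$ are martingales in $[0,1]$, and so converge almost surely. A step from the value $t$ has size $t(1-t)$, so the limits lie in $\{0,1\}$. Since
\be
\Ex[u_\infty-v_\infty]=2\eta-1>0,
\ee
some sequence of choices has $u_n\to1$ and $v_n\to0$. Choose a code whose two failure probabilities are both below $\epsilon/(2q)$, and encode each of the $q$ qubits with it. The union bound completes the proof.

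\section{Proof of Lemma~\ref{lem:source}}\label{app:source}

By the commutation used for~\eqref{eq:eta}, we may take the sources to be lossless and the counters to have efficiency $\eta$, and apply the loss to the output at the end. Call a state {\em reachable} if, in this picture, it can be heralded with positive probability to any desired accuracy. It suffices to show that $\psi$ is reachable, because a large finite number of attempts then contains a success with probability close to $1$.

Two squeezed vacua and a beamsplitter produce a state proportional to $\sum_n r^n\ket{n,n}$. One count in the second mode heralds a state that tends to $\ket1$ as $r\to0$. So $\ket1$ is reachable with either kind of source. Tensor products and passive unitaries preserve reachability.

Let $\phi$ be reachable and have bounded photon number. Let $\ell=a+\lambda$, where $a$ is the annihilation operator of any superposition of the modes and $\lambda\in\mathbb{C}$. We claim that $\ell\phi$, if nonzero, is reachable after normalization. Tap the mode $a$ with amplitude $\theta$, and displace the tap by $\theta\lambda$. The result is $\phi\otimes\ket0+\theta\,\ell\phi\otimes\ket1+O(\theta^2)$. One count on the tap therefore leaves the unnormalized state $\eta\theta^2\proj{\ell\phi}+O(\theta^3)$. Choosing first $\theta$ small, and then the approximation to $\phi$ accurate enough, proves the claim.

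Let qubit $j$ consist of one photon in the modes $a_j,b_j$. Interfering two single photons gives $(\ket{2,0}+\ket{0,2})/\sqrt2$ in these modes, a state annihilated by $a_jb_j$. On three such pairs, apply
\be
(a_1+b_2)(a_2+b_3)(a_3+b_1).
\ee
Only the terms $a_1a_2a_3$ and $b_1b_2b_3$ survive, and they give the three-qubit state $\ket{000}+\ket{111}$. On two qubits, $(a_1+b_2)(b_1+a_2)$ acts as $a_1a_2+b_1b_2$. This is the contraction $\bra{00}+\bra{11}$, and it leaves the four modes empty.

Contracting a qubit with one qubit of $\ket{000}+\ket{111}$ copies it in the computational basis. Copying two qubits, applying a Hadamard gate to one copy, and contracting the two copies applies a controlled-$Z$ gate, up to a nonzero constant. Single-qubit unitaries are passive. Hence every pure state of such qubits is reachable.

Finally, write $\psi=\sum_{v\in\{0,1\}^n}\psi_v\ket v$ in the number basis of $a_1,\dots,a_n$, and let $|v|=\sum_jv_j$. Prepare the qubit state with amplitudes proportional to $\lambda^{n-|v|}\psi_v$, in which photon $j$ is in $a_j$ if $v_j=1$ and in $b_j$ otherwise. Applying $\prod_j(b_j+\lambda)$ gives $\lambda^n[\psi\otimes\ket{\text{vacuum}}+O(\lambda)]$. Letting $\lambda\to0$ shows that $\psi$ is reachable.

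\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

Apply the front end of Lemma~\ref{lem:capture} to each of the $N$ symbols. Let $c$ collect the $N$ patterns, and let ${\cal D}_c$ be the product of the $N$ channels. If the lemma is applied with enough accuracy, measuring $\Lambda^c=\{{\cal D}_c^\dagger(\Lambda_j)\}$ on the qubits reproduces the desired distribution within $\epsilon/3$ for all $x\in{\cal X}$.

Take as the control state the product of all the pairs~\eqref{eq:pair}, with the qubits replaced by their encoding from Lemma~\ref{lem:readout} for the family $\{\Lambda^c\}$ and accuracy $\epsilon/3$. The encoding commutes with the front ends, since they act on different systems. The receiver runs the front ends in order, and then simulates $\Lambda^c$. Each front end counts every mode that its symbol reaches, so the receiver is $1$-sequential. The control state is pure and has at most one photon per mode. By Lemma~\ref{lem:source}, its lossy version can be prepared in advance from the stated sources, at a further cost of $\epsilon/3$.

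\section{Proof of Lemma~\ref{lem:twin}}\label{app:twin}

A loss $\eta\le1/2$ is a loss $2\eta$ followed by a loss $1/2$, and we absorb the first into the control state. Realize the second by a 50-50 beamsplitter with a vacuum input, and call its outputs $r_i$ and $r_i'$. Their difference mode is that vacuum input, so the claim holds initially.

When a signal mode is admitted, it is in a coherent state, and we give it a twin in the vacuum. Whenever the receiver applies a passive unitary or a displacement to the stored modes, we apply the same operation to the twins. The unitary then acts on the difference modes exactly as it acts on $T_y$, and the displacement does not affect them. When the receiver counts $r_i$, we set $r_i'$ aside. This does not touch the difference modes of the other pairs, which are in a pure state and hence uncorrelated with the outcome. The lemma follows by induction.

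\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

We may assume that the signal is admitted at the start, and that all modes are eventually counted, since extra counts can be ignored. Then $T_y$ is a vector, and $\|T_y\|^2$ decreases from $1$ to $0$ along every record. Counting a mode is equivalent to splitting it in two with a vacuum ancilla, counting the parts one after the other, and adding the results. By splitting in this way the count at which $\|T_y\|^2$ crosses $1-s$, we can stop the receiver on every record at a point where $\|T_y\|^2=1-s$ exactly.

Purify the control state and keep all twins, including those set aside. The evolution up to the stopping point is then an isometry $V=\bigoplus_yV_y$ on the signal mode. By Lemma~\ref{lem:twin}, $V_y\ket x$ is the tensor product of $\ket{T_yx/\sqrt2}$ on the difference modes with a vector on the other systems. The swap changes the sign of this coherent amplitude, and $\langle u|{-v}\rangle=e^{-2u^\dagger v}\langle u|v\rangle$ for coherent states. Hence
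\be
\bra xV_y^\dagger\Sw V_y\ket{x'}=e^{-(1-s)\bar xx'}\bra xV_y^\dagger V_y\ket{x'}.
\ee
The sum over $y$ is $e^{-(1-s)\bar xx'}\langle x|x'\rangle=\bra xs^{\hat n}\ket{x'}$. Coherent states span a dense subspace, so
\be\label{eq:swap}
V^\dagger\Sw V=s^{\hat n},\qquad \Sw V\ket0=V\ket0 .
\ee

The rest of the protocol is a measurement $\{\Pi_j\}$ on the stored modes, controlled by $y$. By hypothesis, and because $\Pi^2\le\Pi$ for $0\le\Pi\le1$, we have $\|(1-\Pi_j)V\mu_j\|^2\le\epsilon$ and $\|\Pi_jV\mu_k\|^2\le\epsilon$ for $k\ne j$. Expanding the vacuum in the basis $\{\mu_k\}$ and using the Cauchy-Schwarz inequality gives
\be\label{eq:close}
\big\|\Pi_jV\ket0-VP_j\ket0\big\|\le\sqrt{M\epsilon}.
\ee
For each $y$, the operator $\Sw\Pi_k\Sw$ acts on the twins only. It therefore commutes with $\Pi_j$, and their product is positive. By~\eqref{eq:swap},
\be
0\le\bra0V^\dagger\Pi_j\Sw\Pi_k\Sw V\ket0=\bra0V^\dagger\Pi_j\Sw\Pi_kV\ket0 .
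\ee
By~\eqref{eq:close}, the last expression is within $2\sqrt{M\epsilon}$ of $\bra0P_jV^\dagger\Sw VP_k\ket0$, which is~\eqref{eq:pos}.

\section{Proof of Theorem~\ref{thm:YKL}}\label{app:YKL}

Part (a) is Theorem~\ref{thm:sim} applied to an optimal measurement. For part (b), displacements are free, so we may use the states $\ket{\beta_l}$ with $\beta_l=\alpha(\omega^l-1)$, $\omega=e^{2\pi i/M}$, and indices modulo $M$. They are linearly independent, and their span ${\cal H}$ contains the vacuum $\ket{\beta_0}$.

We first recall why the optimal measurement on ${\cal H}$ is unique and projective. By the optimality conditions of~\cite{YKL75}, there is an operator $\Gamma$ with $\Gamma\ge\proj{\beta_j}/M$ for all $j$, such that every optimal measurement satisfies $(\Gamma-\proj{\beta_j}/M)\Lambda_j=0$. The inequalities make $\Gamma$ invertible on ${\cal H}$, so the range of $\Lambda_j$ lies in the line through $\Gamma^{-1}\ket{\beta_j}$. If $M$ positive operators of rank at most one sum to the identity in dimension $M$, they are orthogonal rank-one projectors. This determines them, and we call them $P_j$.

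Suppose that a sequence of receivers with $\eta\le1/2$ approaches the YKL limit. By compactness and uniqueness, the compressions of their measurements to ${\cal H}$ converge to $\{P_j\}$. Lemma~\ref{lem:pos} then applies with arbitrarily small $\epsilon$. Writing $u_j=P_j\ket0$, we conclude that $\bra{u_j}s^{\hat n}\ket{u_k}$ is real for all $s\in(0,1)$.

By uniqueness, the $P_j$ are permuted by the symmetries of the constellation. The cyclic symmetry shows that $\|u_0\|^2$ is the optimal success probability, so $u_0\ne0$. It also shows that $u_j\ne0$ for some $j$ with $2j\not\equiv0$. Otherwise $\ket{\beta_0}$ would be supported on the outcomes with $2j\equiv0$, and $\ket{\beta_1}$ on those with $2j\equiv2$. For $M\ge3$ these sets are disjoint, whereas coherent states are never orthogonal. Fix such a $j$.

Complex conjugation in the number basis exchanges $\ket{\beta_l}$ and $\ket{\beta_{-l}}$, so $\langle n|u_{-j}\rangle=\overline{\langle n|u_j\rangle}$. Therefore
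\be
\bra{u_{-j}}s^{\hat n}\ket{u_j}=\sum_ns^n\langle n|u_j\rangle^2 .
\ee
This is real for all $s$, so each $\langle n|u_j\rangle$ is either real or purely imaginary. The vectors $v_\pm=u_j\pm u_{-j}$ thus satisfy
\be\label{eq:disjoint}
\langle n|v_+\rangle\langle n|v_-\rangle=0\quad\text{for all }n .
\ee
They are nonzero and orthogonal to $u_0$. Since $\langle u_0|0\rangle\neq0$, neither is a multiple of the vacuum.

Consider any $v\in{\cal H}$ that is not a multiple of the vacuum. For $n\ge1$ we have $\sqrt{n!}\,\langle n|v\rangle=\sum_{l\ne0}c_l\beta_l^n$, with the $c_l$ not all zero. Choose $l$ with $c_l\ne0$ and $|\beta_l|$ maximal. The only other point of the same modulus is $\beta_{-l}=-\omega^{-l}\beta_l$. So as $n\to\infty$,
\be
\sqrt{n!}\,\langle n|v\rangle=\beta_l^n\,[f(n)+o(1)],
\ee
where $f(n)=c_l$ if $2l\equiv0$, and $f(n)=c_l+c_{-l}(-\omega^{-l})^n$ otherwise. In the second case $-\omega^{-l}\ne\pm1$. In both cases $f$ has period $2M$ and vanishes for at most one of any three consecutive integers.

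It follows that for some $n_0\in\{1,2,3\}$, the functions $f$ of $v_+$ and of $v_-$ are both nonzero. Then~\eqref{eq:disjoint} fails for all large $n\equiv n_0$ modulo $2M$. This contradiction proves (b).

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Let $\eta>1/2$. For each $R<\CH(\E)$ there are coherent-state codes and joint measurements whose error probability vanishes~\cite{Gio04}. Apply Theorem~\ref{thm:sim} to each code with $\epsilon=1/N$. The resulting receiver can equally well admit its symbols $b$ at a time. Since no receiver exceeds~\eqref{eq:holevo}, this proves the equality.

For the converse, let $\tau$ be the $b$-mode thermal state with $\E$ photons per mode. It equals $\int\proj z\,d\gamma(z)$ for a Gaussian measure $\gamma$ of full support on $\mathbb{C}^b$. We need a no-cloning lemma that allows side information of any dimension.

\begin{lemma}\label{lem:clone}
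There is $\kappa=\kappa(\E,b)\in(0,1)$ with the following property. Let $Z\in\mathbb{C}^b$ be random, and given $Z=z$ let a system $FA$ be in the state $\rho_z\otimes\proj z$. If the average state satisfies $\|\rho^{FA}-\rho^F\otimes\tau\|_1\le\kappa$, then every channel ${\cal C}$ from $FA$ to $2b$ modes satisfies
\be
\Ex\bra{Z,Z}{\cal C}(\rho_Z\otimes\proj Z)\ket{Z,Z}<1-\kappa .
\ee
\end{lemma}
\begin{proof}
Suppose not, and take a sequence of counterexamples with $\kappa\to0$. For $f$ in the space $C_0(\mathbb{C}^b)$ of continuous functions vanishing at infinity, put
\be
\Delta(f)=\Ex[f(Z)\rho_Z]-\rho^F\textstyle\int f\,d\gamma .
\ee
Always $\|\Delta(f)\|_1\le2\|f\|_\infty$. For $f_w(z)=e^{-\|z-w\|^2}=|\langle w|z\rangle|^2$, we have $\Delta(f_w)=\bra w(\rho^{FA}-\rho^F\otimes\tau)\ket w$, whose trace norm is at most $\kappa$. The $f_w$ span a dense subspace of $C_0$. Indeed, a finite measure that annihilates them has zero convolution with a Gaussian, hence zero Fourier transform. So $\|\Delta(f)\|_1\to0$ along the sequence for every $f\in C_0$.

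Write $\varphi(\rho,z)=\bra{z,z}{\cal C}(\rho\otimes\proj z)\ket{z,z}$. This is linear in $\rho$ and bounded by $\|\rho\|_1$. For a state $\rho$ it is $3$-Lipschitz in $z$, because the trace distance between $\ket z$ and $\ket{z'}$ is at most $\|z-z'\|$. Fix $\epsilon>0$. Choose finitely many continuous $f_i\ge0$, supported in balls of radius $\epsilon$ about points $z_i$, with $\sum_if_i\le1$ and $\sum_i\int f_i\,d\gamma\ge1-\epsilon$. Then along the sequence,
\be
\begin{split}
\Ex\,\varphi(\rho_Z,Z)&\le\sum_i\varphi\big(\Ex[f_i(Z)\rho_Z],z_i\big)+4\epsilon+o(1)\\
&=\sum_i\varphi(\rho^F,z_i)\textstyle\int f_i\,d\gamma+4\epsilon+o(1)\\
&\le\textstyle\int\varphi(\rho^F,z)\,d\gamma(z)+7\epsilon+o(1).
\end{split}
\ee
The left side tends to $1$ and $\epsilon$ is arbitrary, so the last integral tends to $1$. By the Lipschitz bound and the full support of $\gamma$, $\varphi(\rho^F,z)\to1$ for every $z$. Thus for fixed $z\ne0$, the channels ${\cal C}(\rho^F\otimes\cdot)$ send $\ket0$ and $\ket z$ to states approaching $\ket{0,0}$ and $\ket{z,z}$. The latter pair is strictly farther apart in trace distance, which no channel can increase.
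\end{proof}

We also use the universal recovery theorem of Junge {\em et al.}~\cite{JRSWW18}. For any state $\sigma$ and channel ${\cal N}$ on separable Hilbert spaces, there is a channel ${\cal R}$, depending only on $\sigma$ and ${\cal N}$, such that every $\rho$ with finite relative entropy $D(\rho\|\sigma)$ satisfies
\be\label{eq:rec}
D(\rho\|\sigma)-D({\cal N}\rho\|{\cal N}\sigma)\ge-\log\mathrm{Fid}(\rho,{\cal RN}\rho),
\ee
where $\mathrm{Fid}(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$.

Now fix a code with message $W$ and a $b$-sequential $\eta$-receiver with $\eta\le1/2$, and attach the twins of Lemma~\ref{lem:twin}. After round $t$, let $Y_t$ be the full record, $S_t$ the stored modes and $S_t'$ their twins. Put
\be
Q_t=Y_tS_t,\qquad Q_t'=Y_tS_t',\qquad F_t=Y_tS_tS_t' .
\ee
Let $A_t$ be the $b$ modes admitted in round $t$. Given $(W,Y_{t-1})$, they are in a coherent state $\ket{Z_t}$. The waiting modes undergo only passive unitaries, so $\sum_t\|Z_t\|^2=\|x(W)\|^2$ on every record. Round $t$ defines channels $Q_{t-1}A_t\to Q_t$ and $F_{t-1}A_t\to F_t$ that do not depend on $W$. Since $T_y=0$ at the end of the round, Lemma~\ref{lem:twin} shows that $S_t$ and $S_t'$ have the same state given $(W,Y_t)$.

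We bound the information about $W$ in two ways. Define
\be
\begin{split}
h_t&=\Ex\,D(\proj{Z_t}\,\|\,\tau)\\
&=b\log(1+\E)+\Ex\|Z_t\|^2\log(1+1/\E),\\
d_t&=D(\rho^{F_{t-1}A_t}\|\rho^{F_{t-1}}\otimes\tau),\\
\ell_t&=I(W;Q_{t-1}A_t)-I(W;Q_t).
\end{split}
\ee
Here $d_t,\ell_t\ge0$, and $\sum_th_t\le N\CH(\E)$. Consider the average over $W$ of $D(\rho_W^{F_{t-1}A_t}\|\rho^{F_{t-1}}\otimes\tau)$. On one hand it equals $I(W;F_{t-1}A_t)+d_t$. On the other hand, both arguments are block diagonal in $Y_{t-1}$, and are products across $F_{t-1}$ and $A_t$ within each block, so it equals $I(W;F_{t-1})+h_t$. By data processing,
\be
I(W;F_t)\le I(W;F_{t-1})+h_t-d_t .
\ee
The same computation with $Q$ in place of $F$ gives $I(W;Q_{t-1}A_t)\le I(W;Q_{t-1})+h_t$, that is,
\be
I(W;Q_t)\le I(W;Q_{t-1})+h_t-\ell_t .
\ee
Both informations are zero at $t=0$, and $I(W;Q_t)\le I(W;F_t)$. Summing over the $N/b$ rounds and averaging the two bounds,
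\be\label{eq:sum}
I(W;Q_{N/b})\le N\CH(\E)-\frac12\sum_t(d_t+\ell_t).
\ee

We next show that every round has
\be\label{eq:round}
d_t+\ell_t>\kappa^2/2 .
\ee
Suppose that this fails for some $t$. Pinsker's inequality gives $\|\rho^{F_{t-1}A_t}-\rho^{F_{t-1}}\otimes\tau\|_1\le\kappa$. Since $Y_{t-1}$ is part of both $Q_{t-1}$ and $Q_t$, the chain rule shows that $\ell_t$ is the average over $Y_{t-1}=y$ of
\be
I(W;S_{t-1}A_t\,|\,y)-I(W;Q_t\,|\,y).
\ee
For each $y$, apply~\eqref{eq:rec} with $\sigma$ the state of $S_{t-1}A_t$ given $y$, with ${\cal N}$ the channel of the round, and with $\rho$ the state given $(W,y)$. The left side of~\eqref{eq:rec} averages to $\ell_t$. Keep only the $A_t$ part of the recovered state, which cannot lower the fidelity. Using $-\log f\ge1-f$, we obtain a single channel on $Q_t$, which reads $y$ from the record, whose output has average fidelity at least $1-\ell_t$ with $\ket{Z_t}$.

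Now start from $F_{t-1}A_t$, run the round, copy the classical record, and apply this channel to $Q_t$ and to $Q_t'$. By the symmetry between $S_t$ and $S_t'$, both outputs have average fidelity at least $1-\ell_t$ with $\ket{Z_t}$. By the union bound, their joint state has average fidelity at least $1-2\ell_t\ge1-\kappa$ with $\ket{Z_t,Z_t}$. This contradicts Lemma~\ref{lem:clone} and proves~\eqref{eq:round}.

From~\eqref{eq:sum} and~\eqref{eq:round},
\be
I(W;Q_{N/b})\le N\Big[\CH(\E)-\frac{\kappa^2}{4b}\Big].
\ee
The receiver's decision is the outcome of a measurement on $Q_{N/b}$. Data processing and Fano's inequality give the converse with $\delta(\E,b)=\kappa^2/(4b)$.

\begin{thebibliography}{99}
\bibitem{Dol73} S.~J. Dolinar, MIT Res. Lab. Electron. Quart. Prog. Rep. \textbf{111}, 115 (1973).
\bibitem{YKL75} H.~P. Yuen, R.~S. Kennedy, and M.~Lax, IEEE Trans. Inf. Theory \textbf{21}, 125 (1975).
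\bibitem{Gio04} V.~Giovannetti, S.~Guha, S.~Lloyd, L.~Maccone, J.~H. Shapiro, and H.~P. Yuen, Phys. Rev. Lett. \textbf{92}, 027902 (2004).
\bibitem{CGZ17} H.~W. Chung, S.~Guha, and L.~Zheng, Phys. Rev. A \textbf{96}, 012320 (2017); arXiv:1610.07578.
\bibitem{RMG17} M.~Rosati, A.~Mari, and V.~Giovannetti, Phys. Rev. A \textbf{96}, 012317 (2017); arXiv:1703.05701.
\bibitem{TG14} M.~Takeoka and S.~Guha, Phys. Rev. A \textbf{89}, 042309 (2014).
\bibitem{NKU18} K.~Nakahira, K.~Kato, and T.~S. Usuda, Phys. Rev. A \textbf{97}, 022320 (2018).
\bibitem{WL26} Y.~Wang and R.~Liu, \emph{Three coherent states reveal a sharp limit on optical feedback}, arXiv:2612.49890.
\bibitem{KLM01} E.~Knill, R.~Laflamme, and G.~J. Milburn, Nature \textbf{409}, 46 (2001).
\bibitem{SGD13} M.~P. da~Silva, S.~Guha, and Z.~Dutton, Phys. Rev. A \textbf{87}, 052320 (2013).
\bibitem{BL10} D.~W. Berry and A.~I. Lvovsky, Phys. Rev. Lett. \textbf{105}, 203601 (2010).
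\bibitem{VBR06} M.~Varnava, D.~E. Browne, and T.~Rudolph, Phys. Rev. Lett. \textbf{97}, 120501 (2006); \textbf{100}, 060502 (2008).
\bibitem{Gong10} Y.-X. Gong, X.-B. Zou, T.~C. Ralph, S.-N. Zhu, and G.-C. Guo, Phys. Rev. A \textbf{81}, 052303 (2010).
\bibitem{BDS97} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin, Phys. Rev. Lett. \textbf{78}, 3217 (1997).
\bibitem{PPB98} D.~T. Pegg, L.~S. Phillips, and S.~M. Barnett, Phys. Rev. Lett. \textbf{81}, 1604 (1998).
\bibitem{RL09} T.~C. Ralph and A.~P. Lund, AIP Conf. Proc. \textbf{1110}, 155 (2009).
\bibitem{AR13} U.~L. Andersen and T.~C. Ralph, Phys. Rev. Lett. \textbf{111}, 050504 (2013).
\bibitem{DLCZ01} L.-M. Duan, M.~D. Lukin, J.~I. Cirac, and P.~Zoller, Nature \textbf{414}, 413 (2001).
\bibitem{Fow12} A.~G. Fowler, \emph{Time-optimal quantum computation}, arXiv:1210.4626.
\bibitem{RHG05} T.~C. Ralph, A.~J.~F. Hayes, and A.~Gilchrist, Phys. Rev. Lett. \textbf{95}, 100501 (2005).
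\bibitem{Ari09} E.~Ar{\i}kan, IEEE Trans. Inf. Theory \textbf{55}, 3051 (2009).
\bibitem{Kar19} M.~Karczewski \emph{et al.}, Phys. Rev. A \textbf{100}, 033828 (2019); S.~Chin, Y.-S. Kim, and M.~Karczewski, npj Quantum Inf. \textbf{10}, 67 (2024).
\bibitem{Boy00} P.~O. Boykin, T.~Mor, M.~Pulver, V.~Roychowdhury, and F.~Vatan, Inf. Process. Lett. \textbf{75}, 101 (2000).
\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018).
\end{thebibliography}

\end{document}
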